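# On the Growth of the Penalty Parameter in Dennis, El-Alem, and Maciel's Class of Trust-Region Algorithms

Claude

*Autonomous unpublished manuscript*

El-Alem described Dennis, El-Alem, and Maciel's class of trust-region algorithms by eight conditions. The last of them asks only that the penalty parameter be large enough. We determine how this parameter may grow. The merit function has the penalty term $\rho\|C(x)\|^p$, $1\le p\le2$, and the usual update is modified so that $\rho_k\ge r_k$ for a nondecreasing sequence $r_k\ge1$.

Under the standard boundedness and full-rank assumptions, the first-order residual tends to zero for every member of the class if and only if $r_{k+1}/r_k\to1$ and $\sum r_k^{-1/(2p-1)}=\infty$. For all such sequences we give matching upper and lower worst-case complexity bounds. For analytic problems, with bounded iterates and steps of the order of the residual, we also determine which of these sequences guarantee that the iterates converge.

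For the augmented Lagrangian ($p=2$) and $r_k=(k+1)^a$, $a\ge0$, the class converges exactly when $a\le3$, and it has the optimal complexity $O(\varepsilon^{-2})$ exactly when $a=1$. In the analytic setting, convergence to a single first-order point is guaranteed exactly when $2\le a\le3$.

KEY WORDS: Constrained optimization, equality constraints, penalty parameter, global convergence, worst-case complexity, trust-region

## 1 INTRODUCTION

Composite-step trust-region algorithms are a standard tool for the problem

$$\text{(EQ)}\equiv\begin{cases}\textit{minimize}&f(x)\\ \textit{subject to}&C(x)=0,\end{cases}$$

where $f:\Re^n\to\Re$ and $C:\Re^n\to\Re^m$ are smooth and $m<n$. As proposed by Byrd and Omojokun (see Omojokun (1989)[18]), one component of the step reduces the linearized infeasibility. The other reduces a model of the Lagrangian $\ell(x,\lambda)=f(x)+\lambda^TC(x)$. We consider algorithms that test the step with the merit function

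$$\Phi(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^p,\qquad 1\le p\le2.\tag{1}$$

The choice $p=2$ is the augmented Lagrangian used by Dennis, El-Alem, and Maciel (1997)[7]. The choice $p=1$, $\lambda=0$ is the exact penalty function used by Lalee, Nocedal, and Plantenga (1998)[16].

El-Alem (1997)[11] summarized the class of [7] in eight conditions. He proved that the constraint violation tends to zero and that the reduced gradient does so along a subsequence. His condition on $\rho$ is only a lower bound, but his proof uses a particular update that raises $\rho$ sparingly. This leaves open which penalty parameters actually give convergence, and which are best.

Large penalty parameters have long been regarded as harmful. This concern led to the nonmonotone updates of El-Alem (1995)[10] and Gomes, Maciel, and Martínez (1999)[13], the filter of Fletcher and Leyffer (2002)[12], and the flexible penalty of Curtis and Nocedal (2008)[5]. For the growth of Hessian approximations, Powell (1984)[19] gave a convergence condition in the form of a divergent series. We know of no such condition for the penalty parameter in these algorithms.

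Bounds of order $\varepsilon^{-2}$ on the work needed to reach a residual $\varepsilon$ are known for exact merit functions with a bounded parameter. See Cartis, Gould, and Toint (2011)[4], Curtis, O'Neill, and Robinson (2024)[6], and Goyens, Eftekhari, and Boumal (2024)[14]. This order is optimal for first-order methods even without constraints (Carmon, Duchi, Hinder, and Sidford (2020)[3]). For first-order methods based on the quadratic penalty, El Bourkhissi and Necoara (2024)[8] obtain $O(\varepsilon^{-5/2})$. Goyens and Grapiglia (2026)[15] obtain $\tilde O(\varepsilon^{-3})$ under a weaker regularity condition.

Convergence of the iterates has been derived from the Łojasiewicz inequality by Absil, Mahony, and Andrews (2005)[1] without constraints, and by Bolte and Pauwels (2016)[2] for SQP methods with exact penalties. It is proved in [8] for a fixed quadratic penalty, where the limit is only approximately feasible.

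In this paper, we force $\rho_k\ge r_k$ and find the exact conditions on $\{r_k\}$ for each of these properties. The assumptions are those of [7] and [11], including a full-rank Jacobian and a minimal radius at the start of each iteration. For $r_k=(k+1)^a$, $a\ge0$, the results read as follows.

| Guarantee for the whole class | General $p$ | $p=2$ | $p=1$ |
|---|---|---|---|
| The residual tends to zero (Theorem 4.9) | $a\le2p-1$ | $a\le3$ | $a\le1$ |
| $O(\varepsilon^{-2})$ iterations suffice (Corollary 5.2) | $a=p-1$ | $a=1$ | $a=0$ |
| The iterates converge to one first-order point (Theorems 4.7 and 6.1) | $2p-2\le a\le2p-1$ | $2\le a\le3$ | $a\le1$ |

The last row assumes analytic data, bounded iterates, and steps of the order of the residual. Thus, in the worst case, forcing the parameter to infinity is harmful for the exact penalty function. For the augmented Lagrangian, it is best to force linear growth.

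Sections 2 and 3 give the class and the assumptions. Section 4 treats global convergence, Section 5 complexity, and Section 6 convergence of the iterates. We close with some remarks in Section 7.

All norms are Euclidean, and a subscript $k$ means evaluation at $x_k$ or $(x_k,\lambda_k)$. Let $P(x)$ be the orthogonal projector onto the null space of $\nabla C(x)^T$. We write

$$c_k=\|C_k\|,\qquad g_k=\|P_k\nabla f_k\|,\qquad \chi_k=g_k+c_k,\qquad \gamma=\frac1{2p-1},$$

and call $\chi_k$ the residual. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

## 2 THE CLASS OF ALGORITHMS

### 2.1 Description of the class

A *schedule* is a nondecreasing sequence $\{r_k\}$ with $r_0\ge1$. Iteration $k$ consists of one or more *trials*, the last of which is accepted. Let $q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\frac12s^TH_ks$, and let the columns of $W_k$ be a basis of the null space of $\nabla C_k^T$.

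A trial with radius $\delta$ produces a multiplier estimate $\lambda^+$ and a step $s=s^n+s^t$ such that

$$\|s^n\|\le\sigma_1\delta,\qquad\nabla C_k^Ts^t=0,\qquad\|s\|\le\delta,$$

where $\sigma_1\in(0,1)$ is fixed. Put

$$Q=q_k(0)-q_k(s)-(\lambda^+-\lambda_k)^T(C_k+\nabla C_k^Ts),\qquad V=\|C_k\|^p-\|C_k+\nabla C_k^Ts\|^p.$$

The predicted and actual reductions are

$$Pred=Q+\rho V,\qquad Ared=\Phi(x_k,\lambda_k;\rho)-\Phi(x_k+s,\lambda^+;\rho).\tag{2}$$

The penalty parameter has to satisfy

$$Pred\ge\tfrac12\rho V.\tag{3}$$

If the current value $\rho^-$ violates (3), it is *raised* to any $\rho$ with

$$\max\{\rho^*,\rho^-+\beta\}\le\rho\le(1+\beta)\rho^*,\qquad\rho^*=-2Q/V,\tag{4}$$

where $\beta>0$ is fixed. Since $\rho^*>\rho^-\ge1$, this allows the choice $\rho=\rho^*+\beta$ of El-Alem (1991)[9]. We reserve the word "raise" for (4).

### 2.2 Summary of the class

**Algorithm 2.1.**

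**step 0.** *Given $x_0$, $\lambda_0$, and a schedule, choose $\alpha,\eta\in(0,1)$, $\beta>0$, and $0<\delta_{\min}\le\delta_{\max}$. Set $\rho=\rho_{-1}=r_0$ and $k=0$.*

**step 1.** *If $\chi_k=0$, stop. Otherwise choose $H_k$, $W_k$, and $\delta\in[\delta_{\min},\delta_{\max}]$, and replace $\rho$ by $\max\{\rho,r_k\}$.*

**step 2.** *Compute $s$ and $\lambda^+$.*

**step 3.** *If (3) fails, raise $\rho$ according to (4).*

**step 4.** *If $Ared<\eta\,Pred$, set $\delta=\alpha\|s\|$ and go to step 2. Otherwise set $x_{k+1}=x_k+s$ and $\lambda_{k+1}=\lambda^+$, increase $k$ by one, and go to step 1.*

The symbols $s_k,\delta_k,\rho_k,Pred_k,Ared_k$ refer to the accepted trial. A run that stops is regarded as convergent.

### 2.3 Characterization of the class

The following conditions are those of [11], with (1) as the merit function.

**(A1)** The step $s^n$ attains a fixed fraction of the Cauchy decrease of $\|C_k+\nabla C_k^Ts\|^2$ in the ball of radius $\sigma_1\delta$.

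**(A2)** The step $s^t$ attains a fixed fraction of the Cauchy decrease of $q_k(s^n+\cdot)$, that is, of the best decrease along $-W_kW_k^T\nabla q_k(s^n)$ in the trust region.

**(A3)** $\|s^n\|\le K_1\|C_k\|$ for a fixed $K_1$.

**(A4)** The singular values of the matrices $W_k$ are bounded above and away from zero.

**(A5)** All multiplier estimates are uniformly bounded.

**(A6)** The matrices $H_k$ are uniformly bounded.

**(A7)** Steps are tested with (1) and (2).

**(A8)** The penalty parameter satisfies (3).

By (A4), $\chi_k\asymp\|W_k^T\nabla_x\ell_k\|+\|C_k\|$, which is the residual used in [7] and [11].

For given $p$ and $\{r_k\}$, a *member* of the class is any realization of Algorithm 2.1 that satisfies (A1)–(A8). The algorithms of [7] are members with $p=2$ and $r_k\equiv1$. We shall meet three conditions on the schedule.

**(G1)** $r_{k+1}/r_k\to1$.

**(G2)** $\sum_k r_k^{-1/(2p-1)}=\infty$.

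**(G3)** $\sum_k r_k^{-\tau}<\infty$ for every $\tau$ with $(2p-2)\tau>1$.

Condition (G3) is vacuous when $p=1$. Our convergence proofs concern one run at a time, so they also apply when $r_k$ is chosen during the run.

## 3 PROBLEM ASSUMPTIONS

As in [7] and [11], the iterates and trial points are assumed to lie in a convex set $\Omega$ for which the following hold.

**(P1)** $f$ and $C$ are twice continuously differentiable.

**(P2)** $\nabla C$ has full column rank on $\Omega$.

**(P3)** $f$, $C$, their first and second derivatives, and $(\nabla C^T\nabla C)^{-1}$ are bounded on $\Omega$.

The letters $K$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $p$, the parameters of the algorithm, and the constants in (A1)–(A6) and (P3). In particular, they do not depend on the schedule.

## 4 GLOBAL CONVERGENCE

The first three subsections estimate the progress made by the algorithm. The fourth shows what happens when (G1) or (G2) fails. The fifth combines these results.

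For a trial of iteration $k$ we write

$$c=c_k,\qquad t=\|s\|,\qquad\mu=\chi_k\min\{\chi_k,\delta\},$$

and $\rho$ denotes the value after step 3. When $p=1$, we read $c^{p-1}$ as $1$.

### 4.1 Technical Lemmas

The first two estimates below are known. In the third, it is important that the last term has order $2p$.

**Lemma 4.1.** *Assume (P1)–(P3). Then every trial satisfies*

$$c-\|C_k+\nabla C_k^Ts\|\ge\kappa\min\{c,\delta\},\tag{5}$$

$$Q\ge\kappa\mu-Kc,\tag{6}$$

$$|Ared-Pred|\le K\,(t^2+\rho c^{p-1}t^2+\rho t^{2p}).\tag{7}$$

*Proof.* Put $\tilde g=\|W_k^T\nabla q_k(s^n)\|$. The standard consequences of (A1)–(A6) are

$$c^2-\|C_k+\nabla C_k^Ts\|^2\ge\kappa c\min\{c,\delta\},\qquad Q\ge\kappa\tilde g\min\{\tilde g,\delta\}-Kc.$$

See Lemmas 4.1 and 4.4 of [11] and Lemma 7.6 of [7]. Neither inequality involves the penalty term. The first gives (5). By (A3), (A4), and (A6), $\tilde g\ge\kappa\chi_k-Kc$. The function $z\mapsto z\min\{z,\delta\}$ is increasing and $2\delta_{\max}$-Lipschitz for $z\ge0$, so (6) follows.

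Let $A=C_k+\nabla C_k^Ts$ and $R=C(x_k+s)-A$. Then $\|A\|\le c$, $\|R\|\le Kt^2$, and

$$Pred-Ared=f(x_k+s)-f_k-\nabla f_k^Ts-\tfrac12s^TH_ks+(\lambda^+)^TR+\rho(\|A+R\|^p-\|A\|^p).$$

The last difference has absolute value at most $p(c+\|R\|)^{p-1}\|R\|$. This proves (7). □

If $c=0$, then $V=0$ and $Q>0$, so (3) holds. If $c>0$, then $V>0$. Hence step 3 is well defined, $Pred>0$, and $s\ne0$.

The next lemma records what can be inferred from a rejection or a raise.

**Lemma 4.2.** *Assume (P1)–(P3). Then every trial satisfies $\delta\ge\kappa c$ and*

$$Pred\ge\kappa\rho c^p,\tag{8}$$

$$Pred\ge\kappa\min\{\mu+c,\ \rho(\mu+c)^p\}.\tag{9}$$

*If the trial is rejected, then*

$$Pred\le K(t^2+\rho t^{2p}).\tag{10}$$

*If $\rho$ is raised at the trial, then*

$$\mu\le Kc\qquad\text{and}\qquad\rho c^{p-1}\le K.\tag{11}$$

*Every iteration has finitely many trials.*

*Proof.* By (5), $V\ge\kappa c^{p-1}\min\{c,\delta\}$. A rejected trial satisfies

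$$(1-\eta)Pred<|Ared-Pred|.$$

If it also has $t\le c$, then (3) and (7) give $\rho c^{p-1}t\le K\rho t^2$, because $\rho\ge1$ and $c$ and $t$ are bounded. Thus $t\ge\kappa c^{p-1}$. Since $p\le2$, every rejected trial therefore has $t\ge\kappa c$. The first radius of an iteration is at least $\delta_{\min}$, so $\delta\ge\kappa c$ at every trial. Hence $V\ge\kappa c^p$, and (3) gives (8).

Since $Pred\ge Q$, (6) gives $\mu+c\le K(Pred+c)$. If $Pred\ge c$, this yields (9) directly. Otherwise it yields (9) through (8).

For each $\theta>0$ we have $c^{p-1}t^2\le\theta c^p+\theta^{1-p}t^{2p}$. Insert this in (7). For a small fixed $\theta$, the term $K\theta\rho c^p$ is at most $\frac12(1-\eta)Pred$ by (8). This proves (10).

At a raise, $Q<0$. Then (6) gives $\mu\le Kc$ and $|Q|\le Kc$, and (4) gives $\rho\le Kc/V\le Kc^{1-p}$.

Finally, each rejection multiplies the radius by at most $\alpha$. If $c>0$, the bound $\delta\ge\kappa c$ limits the number of rejections. If $c=0$, then $\rho$ is fixed during the iteration, and (6) and (10) bound the lengths of rejected steps away from zero. □

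### 4.2 Intermediate Results

A large penalty parameter shortens the steps, and short steps can cause further raises. The next two lemmas show that this feedback is limited.

**Lemma 4.3.** *Assume (P1)–(P3). Let $0<\varepsilon\le1$ and $\chi_k\ge\varepsilon$. Then every trial of iteration $k$ satisfies*

$$\mu+c\ge\kappa\varepsilon^2\min\{1,w^{-\gamma}\},\qquad\text{where } w=\rho\varepsilon^{2p-2}.$$

*Proof.* By (6), there is $\kappa_0>0$ such that $c\le\kappa_0\mu$ implies $Pred\ge\kappa_0\mu$. Call a trial *tangential* if $c\le\kappa_0\mu$.

The first trial has $\mu\ge\varepsilon\min\{\varepsilon,\delta_{\min}\}\ge\kappa\varepsilon^2$. Next consider a trial that follows a rejected tangential trial with step length $t'$. The penalty parameter does not decrease, so (10) gives

$$\varepsilon\min\{\varepsilon,t'\}\le K(t'^2+\rho t'^{2p}).$$

It follows that

$$t'\ge\kappa\min\{\varepsilon,(\varepsilon/\rho)^\gamma\}=\kappa\varepsilon\min\{1,w^{-\gamma}\}.$$

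The new radius is $\alpha t'$, so $\mu\ge\kappa\varepsilon^2\min\{1,w^{-\gamma}\}$.

This bound on $\mu$ covers all trials up to and including the first one that is not tangential, if there is one. At that trial $c>\kappa_0\mu$, so $c$ itself satisfies the asserted bound. It continues to do so at later trials, since $c$ is fixed and $w$ does not decrease. □

Define $\psi(w)=\min\{w,w^{-\gamma}\}$ for $w>0$. Note that $\psi\le1$.

**Lemma 4.4.** *Assume (P1)–(P3). Let $0<\varepsilon\le1$, and suppose that $\chi_k\ge\varepsilon$ for all $k<N$. Put $w_k=r_k\varepsilon^{2p-2}$. Then, for all $k<N$,*

$$\rho_k\le\max\{r_k,K\varepsilon^{2-2p}\}\qquad\text{and}\qquad Pred_k\ge\kappa\varepsilon^2\psi(w_k).$$

*Proof.* At a raise, Lemma 4.3 and the first part of (11) give $c\ge\kappa\varepsilon^2\min\{1,w^{-\gamma}\}$. The second part of (11) then gives

$$w\min\{1,w^{-\gamma(p-1)}\}\le K.$$

Since $\gamma(p-1)<1$, we obtain $w\le K$. Each $\rho_k$ equals either $r_k$ or a value produced by a raise. This proves the first assertion.

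Now let $w=\rho_k\varepsilon^{2p-2}$. By (9) and Lemma 4.3, $Pred_k\ge\kappa\varepsilon^2w$ if $w\le1$. If $w\ge1$, they give

$$Pred_k\ge\kappa\varepsilon^2\min\{w^{-\gamma},w^{1-p\gamma}\}=\kappa\varepsilon^2w^{-\gamma},$$

because $p\gamma\le1$. Thus $Pred_k\ge\kappa\varepsilon^2\psi(w)$. Finally, $w_k\le w\le\max\{w_k,K\}$ implies $\psi(w)\ge\kappa\psi(w_k)$. □

### 4.3 Convergence to the Feasible Set

Every increase of $\rho$ increases the merit function. The total effect of the raises is finite because of (11), which for $p=2$ contains inequality (12) of [11]. The effect of the schedule is controlled by (G1).

Let $I$ be the set of iterations that contain a raise, and put

$$\pi_k=\sum_{j\in I,\ j\ge k}(\rho_j-\rho_{j-1})c_j^p,\qquad U_k=\ell_k+\rho_{k-1}c_k^p+\pi_k.$$

**Theorem 4.5.** *Assume (P1)–(P3) and (G1). If $p>1$, then $\pi_k\le K\rho_{k-1}^{-1/(p-1)}$. If $p=1$, then $I$ is finite and $\pi_0\le K$. Moreover, there is $k_0$, depending only on the constants and the schedule, such that*

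$$U_k-U_{k+1}\ge\tfrac\eta2Pred_k\quad(k\ge k_0),\qquad\sum_kPred_k\le Kr_{k_0}.\tag{12}$$

*In particular, $\sum_k\rho_kc_k^p<\infty$.*

*Proof.* For $j\in I$, $\rho_j$ is the value set by the last raise of iteration $j$. Hence $\rho_jc_j^{p-1}\le K$. If $p>1$, then $c_j^p\le K\rho_j^{-p/(p-1)}$, so

$$\pi_k\le K\int_{\rho_{k-1}}^\infty\rho^{-p/(p-1)}\,d\rho\le K\rho_{k-1}^{-1/(p-1)}.$$

If $p=1$, then $\rho_j\le K$ for $j\in I$, while each raise adds at least $\beta$. This proves the assertions about $\pi_k$ and $I$.

For $k\in I$ we have $U_k-U_{k+1}=Ared_k$. For $k\notin I$ we have

$$U_k-U_{k+1}=Ared_k-(\rho_k-\rho_{k-1})c_k^p,\qquad\rho_k-\rho_{k-1}\le r_k-r_{k-1},$$

where $r_{-1}=r_0$. By (8), the subtracted term is at most $K(1-r_{k-1}/r_k)Pred_k$. By (G1), it is therefore at most $\frac\eta2Pred_k$ from some index $k_0$ on. This gives the first part of (12).

The subtracted terms with $k<k_0$ sum to at most $Kr_{k_0}$. Also $U_0\le Kr_0$ and $U_k\ge-K$. Summation gives the second part of (12). The last assertion follows from (8). □

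### 4.4 Failure of Convergence

On a curved feasible set, a straight step of length $t$ gains $O(t)$ in the objective and pays about $\rho t^{2p}$ in the penalty term. The next lemma turns this familiar observation into a bound that holds for every member.

**Lemma 4.6.** *Assume (P1)–(P3). Suppose that $\|\nabla f\|\le G$ on $\Omega$ and that, for all $k\ge l$, we have $\|\lambda_k\|\le G$ and*

$$\|s_k\|^2\le K_0(c_k+c_{k+1}).\tag{13}$$

*Then, with $K$ depending also on $K_0$,*

$$\sum_{k=l}^{N-1}\big(\|s_k\|+\sqrt{c_k}\big)\le K\Big(\sqrt{c_l}+\sum_{k=l}^{N-1}(G/r_k)^\gamma\Big).$$

*Proof.* Put $\xi_k=\sqrt{c_k}$. By (8), $Ared_k\ge4\theta\rho_kc_k^p$ for a fixed $\theta\in(0,\frac14)$. By (13),

$$\ell_k-\ell_{k+1}\le G(\|s_k\|+c_k+c_{k+1})\le KG(\xi_k+\xi_{k+1}).$$

Therefore

$$\xi_{k+1}^{2p}\le(1-4\theta)\xi_k^{2p}+K(G/r_k)(\xi_k+\xi_{k+1}).$$

Young's inequality gives

$$(1-\theta)\xi_{k+1}^{2p}\le(1-3\theta)\xi_k^{2p}+K(G/r_k)^{2p\gamma}.$$

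Taking roots, we obtain $\xi_{k+1}\le\theta'\xi_k+K(G/r_k)^\gamma$ with a fixed $\theta'<1$. Summing this inequality and using (13) completes the proof. □

The remainder $R_k=C_{k+1}-C_k-\nabla C_k^Ts_k$ satisfies $\|R_k\|\le c_k+c_{k+1}$. Hence (13) holds whenever some linear combination of the constraints is strongly convex on $\Omega$.

We apply the lemma to a helix. Let $e(u)=(\cos u,\sin u)^T$ and $0<\varepsilon\le1$, and consider

$$\textit{minimize }\ -3\sin(\varepsilon u)\quad\textit{subject to }\ z-e(u)=0,\qquad (u,z)\in\Re\times\Re^2.\tag{14}$$

**Theorem 4.7.** *Suppose that (G2) fails. Fix the parameters of the algorithm and the constants in (A1)–(A6). Then, for all sufficiently small $\varepsilon$, every run of every such member on problem (14) with $\|x_0\|\le1$ satisfies (P1)–(P3) and converges to a feasible point that is not a first-order point.*

*Proof.* We first bound $c_k$. Since $Ared_k\ge0$, we have $c_{k+1}^p\le c_k^p+(\ell_k-\ell_{k+1})/\rho_k$. The weights $1/\rho_k$ are nonincreasing, so summation by parts gives

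$$c_N^p\le c_l^p+\frac{2}{\rho_l}\max_{l\le k\le N}|\ell_k|.\tag{15}$$

Let $\Lambda$ bound the multipliers. As (G2) fails, $r_k\to\infty$, and we can fix $l$ with $r_l\ge4\Lambda$. For $k\le l$ we have $c_k\le2+2l\delta_{\max}$. By (15), the number $\bar c=\max_{l\le k\le N}c_k$ satisfies $\bar c^{\,p}\le c_l^p+6+\bar c/2$.

Hence $c_k$ has a bound that is independent of $\varepsilon$ and of the run. Consequently (P1)–(P3) hold on a cylinder $\{\|z\|\le\text{const}\}$, with constants independent of $\varepsilon$ and of the run.

Let $h$ be the $u$-component of $s_k$. Since $|h|\le\delta_{\max}$,

$$\|R_k\|=|\exp(ih)-1-ih|\ge\kappa h^2.$$

The $z$-component of $s_k$ is $he'(u_k)+\nabla C_k^Ts_k$, whose norm is at most $|h|+2c_k$. Thus (13) holds.

Lemma 4.6, applied from the index $0$ with $G=\max\{3,\Lambda\}$, gives $\sum_k(\|s_k\|+\sqrt{c_k})\le T$, where $T<\infty$ is independent of $\varepsilon$ and of the run. If $\varepsilon\le1/(1+T)$, then $\varepsilon|u_k|\le1$ for all $k$, and therefore

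$$g_k=\tfrac3{\sqrt2}\,\varepsilon\cos(\varepsilon u_k)\ge\varepsilon.\tag{16}$$

So the run is infinite, and it converges to a feasible point with nonzero projected gradient. □

Our other examples share one construction. Let $x=(u,v,y)$, where $u$ may be a vector, and let

$$f=f(u),\qquad C(x)=y-v^2.$$

The columns of $W_k$ are the coordinate vectors of $u$ and $(0,1,2v_k)^T$. The multiplier is a constant $\lambda$. The matrix $H_k$ is block diagonal with blocks $B$, $-2\lambda$, and $0$. We take $\delta_{\min}=\delta_{\max}=5$ and $\sigma_1=\frac12$. The *standard step* $(h,d)$ is

$$s^n=(0,0,-C_k),\qquad s^t=(h,d,2v_kd).$$

It satisfies the linearized constraint. If $C_k\le0$, direct calculation gives

$$C_{k+1}=-d^2,\qquad V=c_k^p,\qquad \ell_k=f_k-\lambda c_k,\qquad Q=D-\lambda c_k,\tag{17}$$

where

$$D=q_k(s^n)-q_k(s)=-\nabla_uf_k^Th-\tfrac12h^TBh+\lambda d^2.$$

The tangential Cauchy direction is the steepest descent direction in $u$, with $d=0$. We shall always have $|v_k|,|d|,c_k\le1$ and $\|h\|\le2$. Then the step lies in the trust region, and (A1) and (A3)–(A6) hold.

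**Lemma 4.8.** *Suppose that (G1) fails. Then some member has a bounded run on a polynomial problem, satisfying (P1)–(P3), with $\limsup\chi_k\ge1$.*

*Proof.* There are $J>1$ and an infinite set $\mathcal J$, without consecutive elements, such that $r_{k+1}\ge Jr_k$ for $k\in\mathcal J$. In the construction above take

$$f=3u_1^3-4u_1^2+\tfrac12u_2^2,\qquad\lambda=0,\qquad B=\mathrm{diag}(0,1),\qquad\eta=\frac{J-1}{J+1}.$$

Start at $(u_1,u_2,v,y)=(0,1,0,0)$. Every step has $h_2=-u_2/2$, and the sign of $d$ is chosen so that $v_kd\le0$. Put $b=3u_2^2/8>0$. There are three kinds of iteration.

If $k\in\mathcal J$, then $u_1=0$ and $c_k=0$. Take $h_1=1$ and $|d|=r_k^{-1/(2p)}$. Then $Q=Pred=b$ and $Ared=b+1-r_k|d|^{2p}=b$.

If $k-1\in\mathcal J$, then $u_1=1$ and $c_k^p=1/r_{k-1}$. Take $h_1=-1$ and $d=0$. With $J'=r_k/r_{k-1}\ge J$, we have

$$Q=b+1,\qquad Pred=b+1+J',\qquad Ared=b-1+J'\ge\eta\,Pred.$$

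At all other iterations take $h_1=d=0$. Then $Q=Pred=Ared=b$.

Since $Q>0$, no raise occurs, and $\rho_k=r_k$ as used above. Every trial is accepted. When $u_1=0$, the Cauchy decrease is at most $u_2^2/2=\frac43D$. When $u_1=1$, it is at most $5\sqrt2\le8D$. So (A2) holds. Finally, $g_k\ge1$ whenever $u_1=1$. □

### 4.5 Main Result

We can now characterize the schedules that give global convergence.

**Theorem 4.9.** *Let $1\le p\le2$, and let $\{r_k\}$ be a schedule. The following are equivalent.*

*(i) For every member of the class, every run that satisfies (P1)–(P3) has $\lim_{k\to\infty}\chi_k=0$.*

*(ii) The schedule satisfies (G1) and (G2).*

*Proof.* Theorem 4.7 and Lemma 4.8 show that (i) implies (ii). Assume (ii), and consider an infinite run. By Theorem 4.5, $\sum Pred_k<\infty$ and $c_k\to0$.

Suppose that $\chi_k\ge\varepsilon$ for all $k$ and some $\varepsilon\in(0,1]$. Then Lemma 4.4 gives $Pred_k\ge\kappa\varepsilon^{2p}r_k^{-\gamma}$, which contradicts (G2). Hence $\liminf\chi_k=0$.

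To pass to the full limit, we adapt the argument of Thomas (1975)[20]. Suppose that $\chi_l\ge2\varepsilon>0$ for infinitely many $l$. For each such $l$, let $l'$ be the first later index with $\chi_{l'}<\varepsilon$. All sums and maxima below are over $l\le k<l'$.

For these $k$, (6) gives $\varepsilon\min\{\varepsilon,\delta_k\}\le K(Pred_k+c_k)$. Thus $\max\delta_k\to0$ as $l\to\infty$, and for large $l$,

$$\varepsilon\sum\delta_k\le K\sum Pred_k+K\sum c_k.$$

By (5) and the bound $\delta_k\ge\kappa c_k$, we have $c_{k+1}\le(1-\kappa)c_k+K\delta_k^2$. Hence $\sum c_k\le Kc_l+K\sum\delta_k^2$. Combining the two estimates, we obtain

$$(\varepsilon-K\max\delta_k)\sum\delta_k\le K\sum Pred_k+Kc_l.$$

The right side tends to zero, so $\|x_{l'}-x_l\|\to0$. But the residual is a Lipschitz function of $x$ on $\Omega$ by (P1)–(P3), and $\chi_l-\chi_{l'}>\varepsilon$. This contradiction proves (i). □

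The constant schedule satisfies (G1) and (G2), so the lower limit in Theorem 4.14 of [11] can be replaced by a limit. On the other hand, with $p=2$ and $r_k=(k+1)^4$, convergence fails although (A1)–(A8) hold. These eight conditions alone therefore do not imply convergence.

## 5 WORST-CASE COMPLEXITY

The number of iterations needed to reach a residual below $\varepsilon$ is governed by the sum

$$S(N,\varepsilon)=\sum_{k<N}\min\Big\{r_k\varepsilon^{2p},\ \big(\varepsilon^{2p}/r_k\big)^{\gamma}\Big\}=\varepsilon^2\sum_{k<N}\psi(w_k),$$

where again $w_k=r_k\varepsilon^{2p-2}$. The first term in the minimum limits progress when the penalty is too small, and the second when it is too large.

**Theorem 5.1.** *(a) Assume (P1)–(P3) and (G1). If $0<\varepsilon\le1$ and $\chi_k\ge\varepsilon$ for all $k<N$, then $S(N,\varepsilon)\le Kr_{k_0}$, with $k_0$ as in Theorem 4.5. Moreover, iteration $k<N$ has at most $K\log(2r_k/\varepsilon)$ trials.*

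*(b) There is $\kappa_1>0$ with the following property. For every schedule, every $\varepsilon\in(0,\kappa_1]$, and every $N$ with $S(N,\varepsilon)\le\kappa_1$, some member has a run on an analytic problem in $\Re^5$ with $\chi_k\ge\varepsilon$ for all $k\le N$. The number $\kappa_1$, the parameters of the algorithm, and the constants in (A1)–(A6) and (P3) depend only on $p$.*

*Proof.* (a) The first assertion follows from Lemma 4.4 and (12). By Lemmas 4.2–4.4, every trial radius of iteration $k$ satisfies $\delta\ge\kappa(\mu+c)$, and hence $\delta\ge\kappa\varepsilon^2/r_k$. This gives the second assertion.

(b) Add to problem (14) the variables $v,y$ and the constraint $y-v^2=0$. In the variables $(u,z,v,y)$, let $W_k$ have the columns $(1,e'(u_k),0,0)$ and $(0,0,1,2v_k)$. Take $\delta_{\min}=\delta_{\max}=5$, $\sigma_1=\alpha=\frac12$, $\beta=1$, and $\eta=\frac14$. Start at

$$u=v=0,\qquad z=e(0),\qquad y=-\varepsilon^2.$$

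We require $\kappa_1\le\frac1{16}$. Let $l$ be the first index $k<N$ with $w_k>\frac18$, or $l=N$ if there is none.

For $k<l$, use the multiplier $(0,0,1)^T$. Let $H_k$ have $uu$-entry $1$, $vv$-entry $-2$, and no other nonzero entries. The step $s^n$ subtracts $C_k$ from $(z,y)$, and

$$s^t=W_k(h_k,d_k)^T,\qquad h_k=8\varepsilon w_k\le\varepsilon,\qquad d_k=(-1)^k\varepsilon.$$

For $k\le l$, these steps give

$$y_k-v_k^2=-\varepsilon^2,\qquad c_k\le2\varepsilon^2,\qquad 0\le\varepsilon u_k\le8S(N,\varepsilon)\le\tfrac12.$$

On this range $-\partial f/\partial u$ lies between $2\varepsilon$ and $3\varepsilon$. As in (17),

$$Q=-\frac{\partial f}{\partial u}(u_k)\,h_k-\tfrac12h_k^2\in(0,3\varepsilon h_k],$$

so there is no raise. The tangential model decrease is $Q+\varepsilon^2$, and the Cauchy decrease is at most $\frac92\varepsilon^2$. Thus (A2) holds. Both $r_kc_k^p$ and $r_kc_{k+1}^p$ are at most $4\varepsilon^2w_k=\frac12\varepsilon h_k$. Hence $Ared\ge\frac32\varepsilon h_k$ and $Pred\le\frac72\varepsilon h_k$, and the step is accepted.

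From iteration $l$ on, take $\lambda^+=0$ and $H_k=0$. Let $s^n$ subtract $\min\{1,\delta/(2c_k)\}C_k$ from $(z,y)$, with $s^n=0$ if $c_k=0$. Let $s^t$ be the Cauchy step. These steps leave $v$ unchanged and satisfy (A1)–(A3) with fixed constants.

We have $\|s_l\|\le5$ and $c_{l+1}\le K$. By (15), $c_k^p\le c_{l+1}^p+6$ for $k>l$. So (P1)–(P3) hold with fixed constants. Condition (13) holds for $k>l$ as in Theorem 4.7, since the $y$-component of $s_k$ is at most $c_k$ in absolute value.

Apply Lemma 4.6 from the index $l+1$ with $G=3\varepsilon$. For $w_k>\frac18$ we have

$$\varepsilon(\varepsilon/r_k)^\gamma=\varepsilon^2w_k^{-\gamma}\le64\,\varepsilon^2\psi(w_k).$$

It follows that $\varepsilon|u_k|\le K(\varepsilon+S(N,\varepsilon))$ for all $k\le N$. For small $\kappa_1$ the right side is at most $1$, and (16) gives $\chi_k\ge\varepsilon$. □

Fix parameters and constants that admit the runs in part (b). Let $N(\varepsilon)$ be the supremum, over all runs with these constants, of the first index $k$ with $\chi_k<\varepsilon$.

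**Corollary 5.2.** *If $r_k=(k+1)^a$ with $0\le a<2p-1$, then, as $\varepsilon\to0$,*

$$N(\varepsilon)\asymp\varepsilon^{-2p/\min\{1+a,\ 2p-1-a\}}.$$

*For an arbitrary schedule satisfying (G1), $N(\varepsilon)=O(\varepsilon^{-2})$ if and only if $r_k\asymp(k+1)^{p-1}$.*

*Proof.* Let $r_k\asymp(k+1)^a$. Bound $S$ above by summing each term of the minimum separately, and below by keeping the indices $k\ge(N-1)/2$. This gives

$$S(N,\varepsilon)\asymp\min\{N^{1+a}\varepsilon^{2p},\ (N^{2p-1-a}\varepsilon^{2p})^\gamma\}.$$

Theorem 5.1 now yields the first assertion and the "if" part of the second.

Conversely, suppose that $N(\varepsilon)\le M\varepsilon^{-2}$ for small $\varepsilon$, where $M\ge1$. Put $N=\lceil M\varepsilon^{-2}\rceil$. By Theorem 5.1(b), $S(N,\varepsilon)>\kappa_1$. Since $\psi\le1$, the indices $k<\frac14\kappa_1\varepsilon^{-2}$ contribute at most $\kappa_1/2$ when $\varepsilon$ is small. Hence some $k\asymp\varepsilon^{-2}$ has $\psi(w_k)\ge\kappa_1/(4M)$, and thus $r_k\asymp\varepsilon^{2-2p}$. This holds for every small $\varepsilon$. Monotonicity of the schedule then gives $r_k\asymp(k+1)^{p-1}$. □

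## 6 CONVERGENCE OF THE ITERATES

Conditions (A1)–(A8) allow long steps in directions along which the problem is flat. As in the unconstrained case [1], convergence of the iterates needs a restriction on the steps. We use the following one.

**(A9)** The accepted steps satisfy $\|s_k\|\le K_2\chi_k$ for a fixed $K_2$.

This holds if the matrices $W_k^TH_kW_k$ are uniformly positive definite. Indeed, $q_k(s)\le q_k(s^n)$ then implies $\|s^t\|\le K\|W_k^T\nabla q_k(s^n)\|$, and (A3) bounds $s^n$.

We also use the inequality of Łojasiewicz (1965)[17]. If $F$ is real analytic near $x_*$, there are $\omega>1$ and $K>0$ such that $|F(x)-F(x_*)|\le K\|\nabla F(x)\|^\omega$ near $x_*$.

**Theorem 6.1.** *Let the schedule satisfy (G1) and (G2). The following are equivalent.*

*(i) Whenever $f$ and $C$ are real analytic on $\Re^n$, every bounded run that satisfies (P1)–(P3) and (A1)–(A9) converges to a single first-order point.*

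*(ii) The schedule satisfies (G3).*

*Under (ii), each of these runs has $\sum_k\|s_k\|<\infty$.*

*Proof.* Assume (ii), and consider an infinite run as in (i). In this part, constants may depend on the run, and $k$ is large.

By Theorem 4.5, $U_k$ decreases strictly to a limit $U_*$, while $c_k$, $\rho_{k-1}c_k^p$, and $\pi_k$ tend to zero. Hence $C=0$ and $f=U_*$ on the compact set $X_*$ of limit points. Let

$$\lambda(x)=-(\nabla C^T\nabla C)^{-1}\nabla C^T\nabla f,\qquad F(x)=\ell(x,\lambda(x)).$$

The function $F$ is analytic near $X_*$ and equals $U_*$ on $X_*$. Also $\nabla F=P\nabla f+\nabla\lambda\,C$. Covering $X_*$ by finitely many neighborhoods, we obtain

$$|F(x_k)-U_*|\le K\chi_k^\omega$$

for some $\omega>1$. We may decrease $\omega$ so that $\omega<\frac43$ and, if $p>1$, so that $\omega<p$.

Put $E_k=U_k-U_*>0$. Let $\zeta_k=r_{k-1}^{-1/(p-1)}$ if $p>1$, and $\zeta_k=0$ if $p=1$. Then $c_k\le\rho_kc_k^p+\zeta_k$ and $\pi_k\le K\zeta_k$. Since $|\ell_k-F(x_k)|\le Kc_k$, (8) gives

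$$E_k\le K\max\{\zeta_k,\ Pred_k,\ \chi_k^\omega\}.\tag{18}$$

Choose $\theta\in(1/\omega,1)$ and put $\nu=\omega\theta-1>0$. Then $\theta>\frac34$, and $\nu<p-1$ if $p>1$. By (12) and concavity,

$$Z_k:=Pred_k/E_k^\theta\le K(E_k^{1-\theta}-E_{k+1}^{1-\theta}).$$

Thus $\sum Z_k<\infty$. Write $t_k=\|s_k\|$. By (A9), the accepted trial has $\mu\ge\kappa\chi_kt_k$. Hence (9) gives

$$Pred_k\ge\kappa\min\{\chi_kt_k,\ r_k(\chi_kt_k)^p\}.\tag{19}$$

In particular, $Pred_k\ge\kappa t_k^4$. We distinguish three cases, according to which term attains the maximum in (18).

If it is $\zeta_k$, then $p>1$ and $t_k\le K\zeta_k^{1/\omega}$. These bounds are summable by (G3), since $\omega<2$.

If it is $Pred_k$, then $Z_k\ge\kappa Pred_k^{1-\theta}\ge\kappa Pred_k^{1/4}$. So $t_k\le KZ_k$.

If it is $\chi_k^\omega$, then (19) gives

$$Z_k\ge\kappa\min\{\chi_k^{-\nu}t_k,\ r_k\chi_k^{p-1-\nu}t_k^p\}.$$

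For $p=1$ this implies $t_k\le KZ_k$. For $p>1$ it implies, by (A9), that $Z_k\ge\kappa t_k\min\{1,r_kt_k^{2p-2-\nu}\}$. So either $t_k\le KZ_k$ or $t_k\le r_k^{-1/(2p-2-\nu)}$. The latter bounds are summable by (G3).

Therefore $\sum t_k<\infty$, and $\{x_k\}$ converges. The limit is a first-order point by Theorem 4.9.

Now suppose that (G3) fails. Then $p>1$, and $b_k=r_k^{-\tau}$ is not summable for some $\tau$ with $(2p-2)\tau>1$. Choose an odd integer $j\ge3$ with $\tau(2p-2-1/j)\ge1$. Use the construction of Section 4.4 with a scalar $u$ and

$$f=\frac{u^{j+1}}{j+1},\qquad\lambda=1,\qquad B=1,\qquad\eta=\frac1{12}.$$

Here $g_k=u_k^j$ as long as $u_k>0$. Start with $v_0=0$ and $C_0=-g_0^2$. Take the standard steps $(-h_k,d_k)$, where

$$h_k=\min\{g_k,\ r_kg_k^{2p-1}\},\qquad d_k^2=\min\{g_k^2,\ (g_k^2/r_k)^{1/p}\}.$$

The signs of the $d_k$ will be chosen at the end.

By (G1), there is $k_1\ge1$ with $r_k\le\frac65r_{k-1}$ for $k\ge k_1$. Choose $u_0>0$ so small that $ju_0^{j-1}\le\frac1{128}$ and $r_{k_1}g_0^{2p-2}\le1$. Then $u_k$ is positive and decreasing, $c_k$ is nonincreasing, and

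$$0\le g_k-g_{k+1}\le\frac{h_k}{128},\qquad h_k\le8h_{k+1},\qquad r_kc_{k+1}^p=g_kh_k.$$

We claim that

$$c_k-c_{k+1}\le\tfrac14\min\{g_kh_k,\ c_{k+1}\}.\tag{20}$$

For $k=0$ the left side vanishes. Let $k\ge1$. If $r_kg_k^{2p-2}\le1$, then $c_{k+1}=g_k^2\ge g_kh_k$, and

$$c_k-c_{k+1}\le g_{k-1}^2-g_k^2\le\frac{2g_{k-1}h_{k-1}}{128}\le\frac{g_kh_k}4.$$

Otherwise $k>k_1$, $g_kh_k=g_k^2\ge c_{k+1}$, and

$$c_k\le(g_{k-1}^2/r_{k-1})^{1/p}\le\tfrac54(g_k^2/r_k)^{1/p}=\tfrac54c_{k+1}.$$

This proves (20).

By (17), $Q=g_kh_k-\frac12h_k^2-(c_k-c_{k+1})>0$. So no raise occurs, and $\rho_k=r_k$. Furthermore,

$$Ared\ge g_{k+1}h_k-\tfrac14g_kh_k\ge\tfrac14g_kh_k,\qquad Pred\le g_kh_k+r_kc_k^p\le3g_kh_k.$$

Thus every step is accepted. Either $h_k=g_k$ or $|d_k|=g_k$, so $D\ge g_k^2/2$, which is at least the Cauchy decrease. Hence (A2) holds. Condition (A9) holds with $K_2=4$.

We show that $\sum|d_k|=\infty$. Suppose not. Since $j|d_k|\le\frac1{128}$, the product $\Pi=\prod_k(1-j|d_k|)$ is then positive.

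If $g_k\le b_k$, then $r_kg_k^{2p-2-1/j}\le1$. In this case $|d_k|=g_k$ and $h_k/u_k\le g_k$, so $g_{k+1}\ge(1-j|d_k|)g_k$. If $g_k>b_k$, then $g_{k+1}\ge b_k/2$. Apply the first estimate after the last index, if any, at which the second case occurs. As $\{b_k\}$ is nonincreasing and $b_0\le1$, we obtain

$$g_k\ge\Pi\min\{g_0,\tfrac12\}\,b_k\qquad\text{for all }k.$$

The formula for $|d_k|$ is nondecreasing in $g_k$, so $|d_k|\ge\min\{g_k,b_k\}$. Hence $\sum b_k<\infty$, which is a contradiction.

Since $\sum|d_k|=\infty$ and $|d_k|\le\frac12$, we can choose the signs so that $v_k$ stays in $[-1,1]$ and crosses $[-\frac12,\frac12]$ infinitely often. The resulting run is bounded and does not converge. So (i) fails. □

## 7 CONCLUDING REMARKS

For the merit functions (1), we have determined which nondecreasing lower bounds on the penalty parameter preserve global convergence of the class. For each of them we have found the worst-case cost and, in the analytic setting of Section 6, whether convergence of the iterates is guaranteed.

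For the augmented Lagrangian, a diverging penalty parameter need not signal failure. Adding the instruction $\rho\leftarrow\max\{\rho,k+1\}$ gives every member the optimal bound of $O(\varepsilon^{-2})$ iterations under (P1)–(P3), without knowledge of $\varepsilon$ or of any problem constant. Under the assumptions of Theorem 6.1, the bound $(k+1)^2$ guarantees convergence of the iterates instead. For $p>1$, no schedule gives both guarantees to the whole class. For $p=1$, the constant schedule does.

The negative results differ in strength. Theorem 4.7 applies to every member. Lemma 4.8, Theorem 5.1(b), and the example in Theorem 6.1 use the freedom that the class allows in choosing steps, multipliers, and Hessians, so a particular implementation may do better. We have not treated decreasing penalty parameters, second-order corrections, or rank-deficient constraints.
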